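# An Elementary Proof of the Condition Number Formula for Simple Rectangular Multiparameter Eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vermeersch, De, and De Moor ["Rectangular Multispectral Perturbation Theory", 2026] expressed the norm-wise condition number of a finite, algebraically simple eigenvalue of a linear rectangular multiparameter eigenvalue problem through the inverse of a small auxiliary matrix. We give a short, self-contained proof of their formula. The earlier argument obtains the inverse by passing to a coupled square problem and quoting a lemma from multiparameter spectral theory. We obtain it by taking a factor out of one column of a determinant. The upper bound then follows from an exact identity for the residual. For the lower bound, we choose the perturbed eigenpair first and fit the perturbation to it. The same steps prove the formula for the associated eigenvector.

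## 1 Introduction

How far can a small change in the data move an eigenvalue? It helps to turn the question around and ask which points have a small residual. The smallest case shows the idea.

**Example 1.** A pencil with a single column gives a linear system $a_0+D\lambda=0$, where we take $D\in\mathbb C^{m\times m}$ nonsingular. Suppose that $a_0$ may change by at most $\epsilon$ in norm. The solution can then be displaced by $\Delta\lambda$ exactly when $\|D\Delta\lambda\|\le\epsilon$. These displacements fill an ellipsoid with longest semi-axis $\epsilon\|D^{-1}\|$.

With more columns, the eigenvector moves too and absorbs part of the residual. At a simple eigenvalue, the remaining part is again governed by a nonsingular $m\times m$ matrix. *Our aim is to turn this observation into a complete and elementary proof of the eigenvalue condition number formula in [11, Theorem 3].*

### 1.1 Rectangular problems and simple eigenvalues

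Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm.

**Definition 1.** Let $\ell,m\ge1$, $k=\ell+m-1$, and $A_0,\dots,A_m\in\mathbb C^{k\times\ell}$. The linear *rectangular multiparameter eigenvalue problem (rMEP)* asks for the *eigenpairs* $(\lambda,z)\in\mathbb C^m\times\mathbb C^\ell$, with $z\ne0$, that satisfy

$$\mathcal A(\lambda)z=\sum_{i=0}^m\lambda_iA_iz=0,\qquad \lambda_0=1 .$$

**Definition 2.** The *secular polynomials* are the maximal minors $\chi_j(\lambda)=\det[\mathcal A(\lambda)]_{\sigma_j}$, where $\sigma_j$ runs through all selections of $\ell$ rows. An eigenvalue $\lambda^\circ$ is *(algebraically) simple* if the Jacobian matrix $J=[\partial\chi_j/\partial\lambda_i]_{j,i}$ has rank $m$ at $\lambda^\circ$.

This is the notion of simplicity used in [7, 11]. We fix an eigenpair $(\lambda^\circ,z^\circ)$ with $\|z^\circ\|=1$ and write

$$M=\mathcal A(\lambda^\circ),\qquad D(z)=\begin{bmatrix}A_1z&\cdots&A_mz\end{bmatrix}\in\mathbb C^{k\times m}.$$

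Then $Mz^\circ=0$, the map $D$ is linear, and for all $v\in\mathbb C^m$ and $z\in\mathbb C^\ell$,

$$\mathcal A(\lambda^\circ+v)\,z=Mz+D(z)\,v. \tag{1}$$

### 1.2 Earlier proofs and borrowed ideas

Norm-wise condition numbers are classical for one-parameter pencils and matrix polynomials [1, 3, 9]. Hochstenbach and Plestenjak [4] treated coupled square multiparameter problems. The rectangular formulas that we prove are due to Vermeersch, De, and De Moor [11].

Their proof has two stages. The first shows that an auxiliary matrix $B$ is nonsingular. It selects $m$ independent rows of $J$, builds a coupled square problem from the corresponding submatrices, and applies a lemma of Košir [5, Lemma 3] to its tensor product eigenvectors. Plestenjak and Vermeersch [7, Theorem 2.1] use the same reduction for polynomial problems, again ending in a quoted result on square problems. The second stage expands a perturbed eigenpair to first order, which presupposes that this pair exists and moves by $O(\epsilon)$.

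Our proof needs neither the reduction, nor a result on square problems, nor that presupposition. It does use known ideas:

- Lemma 1 is the rank-one backward error argument of Rigal and Gaches [8], as adapted in [1, 3, 9] and [11, Theorem 1]. We include its short proof.
- Lemma 2 is an elementary form of a classical fact: the tangent space of a determinantal variety at a smooth point consists of the matrices that map the kernel into the range [2, Lecture 14].
- Eliminating unknowns by projection is standard, and our projections are those of [11].
- Reading a condition number from small residuals is the idea behind its known link with the growth of pseudospectra in one parameter [6, 10].

### 1.3 Outline and contributions

Section 2 describes perturbed eigenpairs by their residuals. Section 3.1 contains *a direct proof that $B$ is square and nonsingular exactly at simple eigenvalues*, followed by *the proof of the main formula*. Section 3.2 *applies the same method to the eigenvector of a simple eigenvalue*, and Section 4 concludes. Appendix A, on which no proof depends, compares two ways of defining the condition numbers.

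## 2 Backward errors and perturbed eigenpairs

Perturbations are measured against arbitrary fixed error matrices $E_0,\dots,E_m$, which covers both absolute and relative perturbations. We put

$$\gamma(\lambda)=\sum_{i=0}^m|\lambda_i|\,\|E_i\|,\qquad \gamma^\circ=\gamma(\lambda^\circ).$$

**Definition 3.** Let $\epsilon>0$. A pair $(\lambda,z)$ with $z\neq0$ is an *$\epsilon$-eigenpair* if $\sum_{i=0}^m\lambda_i(A_i+\Delta A_i)z=0$ for some $\Delta A_i\in\mathbb C^{k\times\ell}$ with $\|\Delta A_i\|\le\epsilon\|E_i\|$.

**Lemma 1.** *A pair $(\lambda,z)$ with $z\ne0$ is an $\epsilon$-eigenpair if and only if its residual $r=\mathcal A(\lambda)z$ satisfies*

$$\|r\|\le\epsilon\,\gamma(\lambda)\,\|z\|. \tag{2}$$

*Proof.* For an $\epsilon$-eigenpair, $r=-\sum_i\lambda_i\Delta A_iz$, and the triangle inequality gives (2). Conversely, assume (2). If $\gamma(\lambda)=0$, then $r=0$ and no perturbation is needed. Otherwise, choose $\omega_i$ of modulus one with $\omega_i\lambda_i=|\lambda_i|$, and set

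$$\Delta A_i=-\frac{\omega_i\|E_i\|}{\gamma(\lambda)\|z\|^2}\,rz^{\mathrm H}.$$

Then $\sum_i\lambda_i\Delta A_iz=-r$, and $\|\Delta A_i\|\le\epsilon\|E_i\|$ by (2). ∎

We can therefore prescribe exact perturbed eigenpairs along a straight line.

**Corollary 1.** *If $\|D(z^\circ)v+Mw\|<\gamma^\circ$, then $(\lambda,z)=(\lambda^\circ+\epsilon v,\,z^\circ+\epsilon w)$ is an $\epsilon$-eigenpair for all sufficiently small $\epsilon>0$.*

*Proof.* By (1), $r/\epsilon=D(z)v+Mw$. As $\epsilon\to0$, this tends to $D(z^\circ)v+Mw$, while $\gamma(\lambda)\|z\|\to\gamma^\circ$. So (2) holds for small $\epsilon$. ∎

## 3 Two condition numbers

To exclude unrelated eigenpairs, [11, Definition 5] requires that $\Delta z\to0$ as $\epsilon\to0$. We make this explicit with a *tolerance*: any positive function with $\tau(\epsilon)\to0$ and $\tau(\epsilon)/\epsilon\to\infty$, such as $\sqrt\epsilon$. Let

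$$\mathcal F_\epsilon=\big\{(\Delta\lambda,\Delta z):\ (\lambda^\circ+\Delta\lambda,\,z^\circ+\Delta z)\text{ is an $\epsilon$-eigenpair and }\|\Delta z\|\le\tau(\epsilon)\big\}.$$

Every family with $\Delta z\to0$ respects some tolerance, and the results below hold for every tolerance. No bound on $\Delta\lambda$ is assumed. The symbols $o(1)$ and $O(\epsilon)$ refer to $\epsilon\to0$ and are uniform over $\mathcal F_\epsilon$.

### 3.1 Eigenvalue condition number

**Definition 4.** The *absolute* and, for $\lambda^\circ\ne0$, the *relative eigenvalue condition numbers* are

$$\widehat\kappa(\lambda^\circ)=\lim_{\epsilon\to0}\ \sup_{\mathcal F_\epsilon}\frac{\|\Delta\lambda\|}{\epsilon},\qquad \kappa(\lambda^\circ)=\frac{\widehat\kappa(\lambda^\circ)}{\|\lambda^\circ\|}.$$

Let the columns $y_j$ of $Y$ be an orthonormal basis of the left null space of $M$, so that $\ker Y^{\mathrm H}=\operatorname{range}M$. The *auxiliary matrix* is

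$$B=Y^{\mathrm H}D(z^\circ)=\big[\,y_j^{\mathrm H}A_iz^\circ\,\big]_{j,i}.$$

It has $m$ columns and $k-\operatorname{rank}M$ rows. The normalizations of $Y$ and $z^\circ$, which are also used in the proof in [11], fix its scale.

**Lemma 2.** *The eigenvalue $\lambda^\circ$ is simple if and only if $B$ is square and nonsingular. In that case, $\operatorname{rank}M=\ell-1$.*

*Proof.* Complete $z^\circ$ to a unitary matrix $Q=[\,z^\circ\ \ U\,]$, and let $v\in\mathbb C^m$. By (1), the first column of $\mathcal A(\lambda^\circ+tv)Q$ is $tD(z^\circ)v$. Taking the factor $t$ out of that column gives

$$\chi_j(\lambda^\circ+tv)\det Q=t\,\det\big[\,D(z^\circ)v\quad \mathcal A(\lambda^\circ+tv)U\,\big]_{\sigma_j}.$$

Comparing the coefficients of $t$, we find

$$(Jv)_j\det Q=\det\big[\,D(z^\circ)v\quad MU\,\big]_{\sigma_j}\qquad\text{for all } j. \tag{3}$$

Thus $Jv\ne0$ exactly when the $\ell$ columns of $[\,D(z^\circ)v\ \ MU\,]$ are independent. Since $MU$ and $M$ have the same range, this means that

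$$\operatorname{rank}M=\ell-1\qquad\text{and}\qquad D(z^\circ)v\notin\operatorname{range}M .$$

The first condition says that $B$ is square, and the second that $Bv\neq0$. The lemma follows by letting $v$ run through all nonzero vectors. ∎

**Theorem 1** ([11, Theorem 3]). *Let $\lambda^\circ$ be a simple eigenvalue of a linear rMEP. The limit in Definition 4 exists, and $\widehat\kappa(\lambda^\circ)=\gamma^\circ\|B^{-1}\|$. In particular, if $\lambda^\circ\ne0$, then*

$$\kappa(\lambda^\circ)=\frac{\|B^{-1}\|}{\|\lambda^\circ\|}\,\gamma^\circ .$$

*Proof.* The inverse exists by Lemma 2.

(i) *Upper bound.* Let $(\Delta\lambda,\Delta z)\in\mathcal F_\epsilon$, and let $r$ be the residual of the corresponding $\epsilon$-eigenpair. Because $Y^{\mathrm H}M=0$, identity (1) gives

$$B^{-1}Y^{\mathrm H}r=\big(I+B^{-1}Y^{\mathrm H}D(\Delta z)\big)\Delta\lambda=(I+o(1))\,\Delta\lambda .$$

With $c=\sum_{i=1}^m\|E_i\|$, Lemma 1 then yields

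$$(1-o(1))\|\Delta\lambda\|\le\|B^{-1}\|\,\|r\|\le\epsilon\,\|B^{-1}\|\,\big(\gamma^\circ+c\|\Delta\lambda\|\big)\big(1+\tau(\epsilon)\big).$$

The term containing $c$ is $O(\epsilon)\|\Delta\lambda\|$. Moving it to the left leaves

$$\|\Delta\lambda\|\le(1+o(1))\,\epsilon\,\gamma^\circ\|B^{-1}\|. \tag{4}$$

As $(0,0)\in\mathcal F_\epsilon$, this settles the case $\gamma^\circ=0$.

(ii) *Lower bound.* Let $\gamma^\circ>0$, and take any $v$ with $\|Bv\|<\gamma^\circ$. Choose $w$ so that $-Mw$ is the orthogonal projection of $D(z^\circ)v$ onto $\operatorname{range}M$. Then

$$\|D(z^\circ)v+Mw\|=\|YY^{\mathrm H}D(z^\circ)v\|=\|Bv\|<\gamma^\circ .$$

By Corollary 1, $(\epsilon v,\epsilon w)\in\mathcal F_\epsilon$ for all small $\epsilon$. Hence the lower limit of $\sup_{\mathcal F_\epsilon}\|\Delta\lambda\|/\epsilon$ is at least $\|v\|$. The supremum of $\|v\|$ over the ellipsoid $\|Bv\|<\gamma^\circ$ is $\gamma^\circ\|B^{-1}\|$, which matches (4). ∎

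For $m=1$, the matrix $Y$ is a unit left eigenvector $y$. We recover the value $\gamma^\circ/(|\lambda^\circ|\,|y^{\mathrm H}A_1z^\circ|)$ known from [1, 3].

**Remark 1.** For $m>1$, the direction in step (ii) matters. The perturbation proposed in [11] points along one column of $Y$, so it produces the norm of one column of $B^{-1}$. That norm can be smaller than $\|B^{-1}\|$, as the next example shows. Step (ii) closes this gap, and the formula of [11] stands as stated.

**Example 2.** The running example of [11] has

$$A_0=-\begin{bmatrix}6&4\\0&2\\2&2\end{bmatrix},\qquad A_1=\begin{bmatrix}2&1\\0&0\\2&0\end{bmatrix},\qquad A_2=\begin{bmatrix}2&1\\0&2\\0&2\end{bmatrix}.$$

At $\lambda^\circ=(1,1)$, only the first row of $M$ is nonzero. With $z^\circ=(-1,1)^{\mathrm T}/\sqrt2$ and $Y=[\,e_2\ \ e_3\,]$, we get

$$B=\sqrt2\begin{bmatrix}0&1\\-1&1\end{bmatrix},\qquad \|B^{-1}\|=\frac{1+\sqrt5}{2\sqrt2}\approx1.144,$$

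whereas the columns of $B^{-1}$ have norms $1$ and $1/\sqrt2$. For $E_i=A_i$, we have $\gamma^\circ\approx13.85$ and $\kappa(\lambda^\circ)\approx11.21$, in agreement with the value reported in [11].

**Remark 2.** The proof of Lemma 2 also applies to a polynomial matrix $\mathcal A(\lambda)$, with $A_i$ replaced by $\partial\mathcal A/\partial\lambda_i$ at $\lambda^\circ$. The first column becomes $tD(z^\circ)v+O(t^2)$, which leaves (3) unchanged. This proves [7, Theorem 2.1] and its converse.

### 3.2 Eigenvector condition number

Let $\ell\ge2$, and normalize eigenvectors with a fixed vector $g$ for which $g^{\mathrm H}z^\circ=1$.

**Definition 5.** The *eigenvector condition number* is

$$\kappa(z^\circ)=\lim_{\epsilon\to0}\ \sup\big\{\|\Delta z\|/\epsilon:\ (\Delta\lambda,\Delta z)\in\mathcal F_\epsilon,\ g^{\mathrm H}\Delta z=0\big\}.$$

**Theorem 2** ([11, Theorem 4]). *Let $\lambda^\circ$ be a simple eigenvalue of a linear rMEP. Let $V\in\mathbb C^{\ell\times(\ell-1)}$ and $W\in\mathbb C^{k\times(\ell-1)}$ have full column rank, with $g^{\mathrm H}V=0$ and $W^{\mathrm H}D(z^\circ)=0$. Then $W^{\mathrm H}MV$ is nonsingular, and*

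$$\kappa(z^\circ)=\gamma^\circ\|R\|,\qquad\text{where } R=V(W^{\mathrm H}MV)^{-1}W^{\mathrm H}.$$

*Proof.* (i) *The inverse.* By Lemma 2, $\ker M$ is spanned by $z^\circ$ and $D(z^\circ)$ has rank $m$. Counting dimensions gives $\ker W^{\mathrm H}=\operatorname{range}D(z^\circ)$. If $W^{\mathrm H}MVx=0$, then $MVx=D(z^\circ)v$ for some $v$. Multiplying by $Y^{\mathrm H}$ gives $Bv=0$, so $v=0$. Hence $Vx$ is a multiple of $z^\circ$ that is annihilated by $g^{\mathrm H}$, and $x=0$.

(ii) *Upper bound.* We have $RMV=V$ and $RD(z^\circ)=0$. For a pair as in Definition 5, $\Delta z\in\operatorname{range}V$, so by (1) its residual satisfies

$$Rr=\Delta z+RD(\Delta z)\Delta\lambda .$$

Since $\Delta\lambda=O(\epsilon)$ by (4), Lemma 1 gives $(1-O(\epsilon))\|\Delta z\|\le\epsilon\,\|R\|\,(\gamma^\circ+o(1))$. This also settles the case $\gamma^\circ=0$.

(iii) *Lower bound.* Take any $u\in\mathbb C^k$ with $\|u\|<\gamma^\circ$, and put $w=Ru$. Then $g^{\mathrm H}w=0$ and $W^{\mathrm H}(u-Mw)=0$, so $u=D(z^\circ)v+Mw$ for some $v$. By Corollary 1, $(\epsilon v,\epsilon w)\in\mathcal F_\epsilon$ for all small $\epsilon$. The supremum of $\|w\|$ over these $u$ is $\gamma^\circ\|R\|$. ∎

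## 4 Conclusion and future work

For a simple eigenvalue of a linear rMEP, the condition number formula follows from three uses of identity (1). Inside a determinant, it shows that $B$ is nonsingular. Projected onto the left null space, it gives the upper bound. Evaluated along a straight line, it gives the lower bound. The only other ingredient is the residual test of Lemma 1.

That test relies on unstructured complex perturbations. A residual test for structured perturbations would be the first step toward using the same argument for the structured problems that arise in system identification.

## Appendix A. On the local branch of a simple eigenpair

The condition numbers in [11] are also described as sensitivities of a local branch of eigenpairs. We check that this description gives the same values. Let $g$ and $V$ be as in Section 3.2. For the eigenvalue alone, take $g=z^\circ$, with $V$ empty if $\ell=1$. Consider the $k$ equations

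$$\sum_{i=0}^m\lambda_i(A_i+\Delta A_i)(z^\circ+Vx)=0$$

in the $k$ unknowns $(\lambda,x)$. At the unperturbed solution, their Jacobian matrix is $[\,D(z^\circ)\ \ MV\,]$. If it annihilates $(v,x)$, then $Bv=0$, so $v=0$, and $x=0$ follows as in step (i) of Theorem 2. It is therefore nonsingular (compare [7, Theorem 3.1]). For small $\Delta A_i$, the implicit function theorem gives a unique solution in a fixed neighborhood of $(\lambda^\circ,0)$, depending analytically on the $\Delta A_i$. This is the branch.

Along the branch, the displacement is $O(\epsilon)$, so it belongs to $\mathcal F_\epsilon$ for small $\epsilon$. Conversely, every element of $\mathcal F_\epsilon$ has $\Delta z=o(1)$ and, by (4), $\Delta\lambda=O(\epsilon)$. For small $\epsilon$, after its eigenvector $z$ is rescaled to $z/(g^{\mathrm H}z)$, it lies in that neighborhood and hence on the branch. The suprema in Definitions 4 and 5 thus equal the corresponding suprema over the branch for all small $\epsilon$.
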